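\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathcal K_L}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Sharp convergence bounds for pivoted Cholesky via sphere packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst-case error of the Cholesky algorithm with complete pivoting for kernels on a compact set $\Omega\subset\R^d$ that are $L$-Lipschitz along the diagonal. Jeong, Townsend, and Wang proved that the $n$th residual satisfies $\|R_n\|_\infty\le 8LR/(n^{1/d}-1)$ when $\Omega$ lies in a ball of radius $R$. We prove that $\|R_{km}\|_\infty\le(1+1/k)L\delta_{m+1}$ for all $k,m\ge1$, where $\delta_m$ is the best packing distance of $m$ points in $\Omega$. The factor $1+1/k$ is optimal, and no choice of $n$ pivots can guarantee an error below $L\delta_{n+1}$. Hence the best asymptotic constant in the rate $n^{-1/d}$ is given by the sphere packing density of $\R^d$, up to a factor that tends to one as $d\to\infty$. For large $d$, the constant $8$ becomes a number between $1$ and $1.33$. On a ball, we determine the worst-case number of steps for every tolerance up to a factor $\mathcal O(d)$, whereas the earlier bound is too large by a factor exponential in $d$. On convex domains, we also extend the bound in terms of the separation distance of the pivots to every order of smoothness, replace the Lipschitz constant by a function in $L^d$, and improve the rate for $C^{1,1}$ kernels to $o(n^{-2/d})$.
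\end{abstract}

\maketitle

\section{Introduction}

The pivoted Cholesky algorithm compresses a positive definite kernel using only its diagonal and a few of its columns. With complete pivoting, it coincides with P-greedy interpolation~\cite{DSW} and with sampling a Gaussian process where its posterior variance is largest. The exponent in its convergence rate is now known for many classes of kernels. The exponent, however, says little about the cost in more than a few dimensions. An error of $Cn^{-1/d}$ falls below a tolerance $t$ after $(C/t)^d$ steps, so any loss in $C$ is raised to the power $d$.

Let $\Omega\subset\R^d$ be non-empty and compact, and let $K:\Omega\times\Omega\to\R$ be a continuous, symmetric positive semidefinite (SPSD) kernel. Starting from $R_0=K$, the algorithm chooses pivots $z_1,z_2,\ldots\in\Omega$ and forms the residuals
\[
R_n(x,y)=R_{n-1}(x,y)-\frac{R_{n-1}(x,z_n)R_{n-1}(z_n,y)}{R_{n-1}(z_n,z_n)}.
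\]
A step with $R_{n-1}(z_n,z_n)=0$ leaves the residual unchanged. \emph{Complete pivoting} takes for $z_n$ any maximizer of $R_{n-1}(x,x)$. We write $Z_n=\{z_1,\dots,z_n\}$, and $q_{Z_n}=\min_{i<j\le n}\|z_i-z_j\|$ is the separation distance.

Let $\KL$ be the class of SPSD kernels such that
\begin{equation}\label{eq:lip}
|K(x,x)-K(x,y)|\le L\|x-y\|,\qquad x,y\in\Omega.
\end{equation}
The main theorem of Jeong, Townsend, and Wang~\cite[Lem.~3.1, Thm.~3.2]{JTW} states that, for positive definite $K\in\KL$ and a domain inside a ball of radius $R$, complete pivoting gives
\begin{equation}\label{eq:JTW}
\|R_n\|_\infty\le 4Lq_{Z_n}\le\frac{8LR}{n^{1/d}-1}.
\end{equation}
They also obtain $\mathcal O(n^{-2/d})$ for $C^{1,1}$ kernels on convex domains, and explain why their argument stops at the second power of the distance between pivots. We ask how large $\|R_n\|_\infty$ can really be, and how much a better choice of pivots could gain.

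Most other bounds compare the greedy error with Kolmogorov widths~\cite{Binev,DPW} or entropy numbers~\cite{LiSiegel}. This approach was brought to kernels in~\cite{SH,SWH}; see~\cite{NPU} for recent refinements. It gives the rate $n^{-s/d}$ for kernels of uniform smoothness $s$. Karvonen and Santin~\cite{KS} use it to recover the rates of~\cite{JTW} and extend them to H\"older kernels on metric spaces. Gilles~\cite{Gilles} derives rates for pivoted QR and LU from determinant bounds, and Neumayer and Ullrich~\cite{NU} prove a sharp comparison between maximum volume points and widths.

These results do not identify the constant for $\KL$. Neither does the familiar argument that compares a point with its nearest pivot, which underlies~\eqref{eq:JTW} and the earlier packing argument in~\cite{EMM}. Even with the best constant and an ideal covering of a ball, that argument cannot give less than $2LRn^{-1/d}$. We show that in high dimension complete pivoting does better than this.

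\subsection{Our contributions}
Let $\delta_n$ be the largest possible separation distance of $n$ points of $\Omega$, with $\delta_n=0$ if $\Omega$ has fewer than $n$ points. Let $P(\rho)$ be the largest number of points of $\Omega$ whose mutual distances exceed $\rho$. Thus $P(\rho)\le m$ exactly when $\delta_{m+1}\le\rho$. We define
\[
E_n=\sup_{K\in\KL}\|R_n\|_\infty\quad\text{(complete pivoting)},\qquad
E_n^{\rm opt}=\sup_{K\in\KL}\ \inf_{Z_n\subset\Omega}\|R_n\|_\infty,
\]
where the first supremum also runs over all ways of breaking ties.

\subsection*{Contribution 1}
Our main result (see Theorems~\ref{thm:main} and~\ref{thm:lower}) is that, on every compact set,
\begin{equation}\label{eq:summary}
L\delta_{n+1}\le E_n^{\rm opt}\le E_n\le\min_{1\le k\le n}\Bigl(1+\frac1k\Bigr)L\,\delta_{\lfloor n/k\rfloor+1}.
\end{equation}
The choice $k=1$ already halves the final bound in~\eqref{eq:JTW}. The factor $1+1/k$ cannot be lowered for any $k\le d$ (see Proposition~\ref{prop:simplex}). Taking $k=d$ shows that, on a ball of radius $R$ and as $n\to\infty$, both $E_n$ and $E_n^{\rm opt}$ are within a factor $(ed)^{1/d}=1+\mathcal O(d^{-1}\log d)$ of
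\[
2\Delta_d^{1/d}\,LR\,n^{-1/d},
\]
where $\Delta_d$ is the sphere packing density of $\R^d$ (see Theorem~\ref{thm:asymptotic}). Finding the constant in high dimension is therefore equivalent to finding the exponential decay rate of $\Delta_d$. On a ball, the worst-case number of steps needed to reach a tolerance $t$ lies between $P(t/L)$ and $96d\,P(t/L)$, for all $t$ and $d$ (see Theorem~\ref{thm:ball}).

\subsection*{Contribution 2}
On $[0,1]$, we prove (see Theorems~\ref{thm:interval} and~\ref{thm:maxvol}) that
\[
E_n^{\rm opt}=\frac Ln,\qquad \frac{\pi^2L}{8n}\le E_n\le\frac{3L}{2n-1},
\]
and that $\pi^2/8$ is the exact asymptotic constant for maximum volume pivoting. Here~\eqref{eq:JTW} gives $4L/(n-1)$.

\subsection*{Contribution 3}
On convex domains, we prove $\|R_n\|_\infty=\mathcal O(q_{Z_{n+1}}^s)$ for kernels of any smoothness $s>0$, which passes the barrier at $s=2$ described in~\cite{JTW}. The estimate is local. As a result, the rate $n^{-s/d}$ holds when the pointwise smoothness constant is only in $L^{d/s}$, and every $C^{1,1}$ kernel has $\|R_n\|_\infty=o(n^{-2/d})$ (see Theorem~\ref{thm:smooth} and Corollary~\ref{cor:smooth}). The exponent $d/s$ cannot be lowered, and the little-$o$ cannot be replaced by any fixed rate (see Proposition~\ref{prop:slow}).

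\subsection{Structure of the paper}
Section~\ref{sec:packing} proves the upper bound in~\eqref{eq:summary}. Section~\ref{sec:worst} gives the lower bounds and the resulting constants. Section~\ref{sec:other} treats maximum volume pivoting, and Section~\ref{sec:smooth} treats other smoothness classes. Section~\ref{sec:consequences} records consequences for greedy approximation, matrices, and Gaussian processes. Section~\ref{sec:conclusion} lists what remains open.

\section{Error bound on the pivoted Cholesky algorithm in terms of packing distance}\label{sec:packing}

Write $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where the feature map $\phi$ takes values in a Hilbert space. Let $\phi_n(x)$ be the component of $\phi(x)$ orthogonal to $\phi(z_1),\dots,\phi(z_n)$. A Cholesky step is a Gram--Schmidt step, so $R_n(x,y)=\langle\phi_n(x),\phi_n(y)\rangle$. In particular, $R_n(x,x)$ is nonincreasing in $n$, and $\|R_n\|_\infty=\max_xR_n(x,x)$. Under complete pivoting, the pivot values
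\[
p_j=R_{j-1}(z_j,z_j)=\|R_{j-1}\|_\infty
\]
are nonincreasing, and the number of steps needed to reach a tolerance $t>0$ is
\[
N(t)=\min\{n:\|R_n\|_\infty\le t\}=\#\{j:p_j>t\}.
\]

Our upper bounds use~\eqref{eq:lip} only through the quantity
\[
\gamma(x,y)=\tfrac12\|\phi(x)-\phi(y)\|^2=\tfrac12\bigl(K(x,x)-2K(x,y)+K(y,y)\bigr).
\]
Applying~\eqref{eq:lip} to $(x,y)$ and $(y,x)$ gives $\gamma(x,y)\le L\|x-y\|$. Hence kernels in $\KL$ are continuous, and for any pivots
\begin{equation}\label{eq:nearest}
R_n(x,x)\le\min_{i\le n}\|\phi(x)-\phi(z_i)\|^2\le 2L\min_{i\le n}\|x-z_i\|.
\end{equation}

The factor $2$ in~\eqref{eq:nearest} can be approached in a single step. Under complete pivoting, however, this requires the earlier pivot value to be much larger than the later one. The next lemma quantifies this in a form that can be iterated.

\begin{lemma}\label{lem:two}
Apply complete pivoting to a continuous SPSD kernel. Let $\theta>0$ and $i<j$. If $\gamma(z_i,z_j)\le\theta<p_j$, then
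\[
\frac{\theta}{p_j-\theta}\ge1+\frac{\theta}{p_i-\theta}.
\]
\end{lemma}
\begin{proof}
Put $a=p_i$, $b=R_{i-1}(z_j,z_j)$, and $c=R_{i-1}(z_i,z_j)$. Complete pivoting gives $a\ge b\ge p_j>\theta$. Since orthogonal projections do not increase distances,
\[
a+b-2c=\|\phi_{i-1}(z_i)-\phi_{i-1}(z_j)\|^2\le2\theta.
\]
Thus $c\ge(a+b)/2-\theta>0$, and
\[
p_j\le R_i(z_j,z_j)=b-\frac{c^2}a\le b-\frac1a\Bigl(\frac{a+b}2-\theta\Bigr)^2.
\]
The right side is increasing in $b$ for $b\le a$, so it is at most its value $2\theta-\theta^2/a$ at $b=a$. Therefore $0<p_j-\theta\le\theta(p_i-\theta)/p_i$, and taking reciprocals gives the claim.
\end{proof}

The lemma lets us split the pivots into a few groups, each of which is a packing.

\begin{theorem}\label{thm:main}
Let $K$ be a continuous SPSD kernel, and let $\rho,\theta>0$ be such that $\gamma(x,y)\le\theta$ whenever $\|x-y\|\le\rho$. Then, for every integer $k\ge1$, complete pivoting satisfies
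\begin{equation}\label{eq:count}
N\bigl((1+1/k)\theta\bigr)\le kP(\rho).
\end{equation}
In particular, if $K\in\KL$, then for all integers $k,m\ge1$,
\begin{equation}\label{eq:main}
\|R_{km}\|_\infty\le\Bigl(1+\frac1k\Bigr)L\,\delta_{m+1}.
\end{equation}
\end{theorem}
\begin{proof}
If $p_j>(1+1/k)\theta$, then $\lambda_j=\theta/(p_j-\theta)$ lies in $(0,k)$. Sort these pivots into $k$ groups according to $\lfloor\lambda_j\rfloor$. If $i<j$ are in the same group, then $\lambda_j<1+\lambda_i$. Lemma~\ref{lem:two} now forces $\gamma(z_i,z_j)>\theta$, and so $\|z_i-z_j\|>\rho$. Each group therefore has at most $P(\rho)$ members, which proves~\eqref{eq:count}.

For~\eqref{eq:main}, take $\rho=\delta_{m+1}$ and $\theta=L\rho$, so that $P(\rho)\le m$. If $\delta_{m+1}=0$, then $\Omega$ has at most $m$ points and $R_m=0$.
\end{proof}

The proof works in any compact metric space. For a H\"older condition $\gamma(x,y)\le L\|x-y\|^\alpha$, it gives~\eqref{eq:main} with $\delta_{m+1}^\alpha$ in place of $\delta_{m+1}$.

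\section{On the worst-case convergence of the Cholesky algorithm with complete pivoting}\label{sec:worst}

We first show that~\eqref{eq:main} is sharp, even if the pivots may be chosen freely.

\begin{proposition}\label{prop:simplex}
Let $1\le k\le d$, $m\ge1$, and $\eta>0$. There are a finite set $\Omega\subset\R^d$ with $\delta_{m+1}=1$ and a positive definite $K\in\KL$ such that $\|R_{km}\|_\infty\ge(1+1/k-\eta)L$ for every choice of pivots.
\end{proposition}
\begin{proof}
Fix $M>0$. Let $\Omega$ consist of $m$ clusters at mutual distances at least $M+1$, each formed by the $k+1$ vertices of a regular simplex with unit edges. Then $\delta_{m+1}=1$. Let $K$ equal $L(M+1)$ on the diagonal, $LM$ for distinct points of one cluster, and $0$ otherwise. This kernel is positive definite and satisfies~\eqref{eq:lip}. After $km$ steps, some cluster contains $l\le k$ pivots. At a remaining vertex of that cluster, the residual is
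\[
L\Bigl(M+1-\frac{lM^2}{lM+1}\Bigr)=L\Bigl(1+\frac M{lM+1}\Bigr)\ge L\Bigl(1+\frac M{kM+1}\Bigr).
\]
It suffices to take $M$ large.
\end{proof}

For a lower bound on an arbitrary set, we use the following observation. If a coordinate $b(x)=\langle\phi(x),e\rangle$, with $\|e\|=1$, vanishes at all the pivots, then $b(x)=\langle\phi_n(x),e\rangle$. Hence
\begin{equation}\label{eq:missed}
R_n(x,x)\ge b(x)^2,\qquad x\in\Omega.
\end{equation}

\begin{theorem}\label{thm:lower}
For every compact $\Omega$, $n\ge1$, and $0<\eta<1$, there is a positive definite $K\in\KL$ such that $\|R_n\|_\infty\ge(1-\eta)L\delta_{n+1}$ for every choice of $n$ pivots.
\end{theorem}
\begin{proof}
We may assume $\delta=\delta_{n+1}>0$. Choose $x_0,\dots,x_n\in\Omega$ at mutual distances at least $\delta$, and put $a_i(x)=L\max\{\delta-2\|x-x_i\|,0\}$. The sets $\{a_i>0\}$ are disjoint. We claim that
\begin{equation}\label{eq:tents}
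\sum_i|a_i(x)-a_i(y)|\le2L\|x-y\|.
\end{equation}
This is clear if at most one term is nonzero. Otherwise $a_i(x)>0$ and $a_j(y)>0$ for some $i\ne j$. The sum is then $2L(\delta-\|x-x_i\|-\|y-x_j\|)$, and the triangle inequality gives~\eqref{eq:tents}.

Let $a=\sum_ia_i$, so that $0\le a\le L\delta$. For $M>L\delta$, define
\[
\psi=\bigl(\sqrt{a_0},\dots,\sqrt{a_n},\sqrt{M-a}\bigr),\qquad K'(x,y)=\langle\psi(x),\psi(y)\rangle.
\]
We have $(\sqrt{a_i(x)}-\sqrt{a_i(y)})^2\le|a_i(x)-a_i(y)|$. The last coordinate contributes at most $|a(x)-a(y)|^2/(4(M-L\delta))$ to $\|\psi(x)-\psi(y)\|^2$. Since $K'$ has constant diagonal, \eqref{eq:tents} yields
\[
K'(x,x)-K'(x,y)=\tfrac12\|\psi(x)-\psi(y)\|^2\le\Bigl(1+\frac{L\delta}{4(M-L\delta)}\Bigr)L\|x-y\|.
\]
Choose $M$ so that the factor in parentheses is at most $1+\eta$. Then
\[
K(x,y)=(1-\eta)K'(x,y)+\eta^2Le^{-\|x-y\|}
\]
is positive definite and belongs to $\KL$. It has a feature map whose coordinates include the functions $\sqrt{(1-\eta)a_i}$. Any $n$ pivots miss one of the $n+1$ sets $\{a_i>0\}$, and then~\eqref{eq:missed} gives $R_n(x_i,x_i)\ge(1-\eta)L\delta$.
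\end{proof}

This completes the proof of~\eqref{eq:summary}. Suppose now that $\Omega$ has positive volume, and let $R_\Omega$ be the radius of a ball of the same volume. For every such compact set, it is known~\cite{BHS} that
\begin{equation}\label{eq:BHS}
\lim_{n\to\infty}n^{1/d}\delta_n=c_dR_\Omega,\qquad c_d=2\Delta_d^{1/d}.
\end{equation}

\begin{theorem}\label{thm:asymptotic}
Let $\Omega\subset\R^d$ be compact with positive volume, and put $\mu_d=\min_{k\in\mathbb N}(1+1/k)k^{1/d}$. Then $\mu_d\le\min\{2,(ed)^{1/d}\}$ and
\[
c_d\,LR_\Omega\le\liminf_{n\to\infty}n^{1/d}E_n^{\rm opt}\le\limsup_{n\to\infty}n^{1/d}E_n\le\mu_dc_d\,LR_\Omega.
\]
\end{theorem}
\begin{proof}
Fix $k$ in~\eqref{eq:summary}, let $n\to\infty$, and use~\eqref{eq:BHS}. The two bounds on $\mu_d$ come from $k=1$ and $k=d$.
\end{proof}

Since $\mu_d\to1$, complete pivoting has asymptotically the same worst-case constant as the best pivots chosen with full knowledge of the kernel. The elementary bound $\Delta_d\ge2^{-d}$ and the bound $\Delta_d\le2^{-(0.599+o(1))d}$ of~\cite{KL} give $1\le c_d\le\mu_dc_d<1.33$ for all large $d$. For comparison, covering $\Omega$ by $n$ balls requires radius at least $R_\Omega n^{-1/d}$, so~\eqref{eq:nearest} cannot yield a constant below $2$. Table~\ref{tab:constants} lists some values.

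\begin{table}[ht]
\begin{tabular}{l|cccccc}
$d$&$1$&$2$&$3$&$8$&$24$&large\\\hline
Upper bound from~\eqref{eq:JTW}&$8$&$8$&$8$&$8$&$8$&$8$\\
New upper bound&$3$&$3.81$&$3.42$&$2.46$&$1.84$&$1.33$\\
Lower bound&$2.46$&$1.90$&$1.80$&$1.68$&$1.54$&$1$
\end{tabular}
\medskip
\caption{Bounds on $n^{1/d}E_n/(LR)$ as $n\to\infty$ for a ball of radius $R$. The column $d=1$ uses Theorems~\ref{thm:interval} and~\ref{thm:maxvol}. The next four use the known values of $\Delta_d$ (see~\cite{Hales,Viazovska,CKMRV}). The gap in the last column is the gap in the sphere packing bounds quoted above.}
\label{tab:constants}
\end{table}

In high dimension, the limit $n\to\infty$ may be far from any practical value of $n$. For a ball, we can compare the upper and lower bounds at every tolerance.

\begin{theorem}\label{thm:ball}
Consider the Cholesky algorithm with complete pivoting.
\begin{enumerate}[label=(\alph*)]
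\item If $\Omega$ is a closed ball in $\R^d$, then for every $t>0$,
\[
P(t/L)\le\sup_{K\in\KL}N(t)\le96\,d\,P(t/L).
\]
The lower bound holds for every pivoting strategy.
\item If $\Omega$ lies in a ball of radius $R$ and $K\in\KL$, then
\begin{equation}\label{eq:explicit}
\|R_n\|_\infty\le\sqrt2\,LR\,\Bigl(\frac{n_d}n\Bigr)^{1/d}\qquad\text{for all }n\ge n_d:=7(d+1)^{5/2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, we may assume that the ball is the unit ball centered at the origin.

(a) Put $\rho=t/L$. If $P(\rho)=n+1\ge2$, then $L\delta_{n+1}>t$, and the lower bound follows from Theorem~\ref{thm:lower}. If $P(\rho)=1$, the constant kernel $2t$ needs one step.

For the upper bound, let $k=4d-1$ and $\lambda=k/(k+1)=1-1/(4d)$. By~\eqref{eq:count}, $N(t)\le kP(\lambda\rho)$, so it suffices to show that $P(\lambda\rho)\le24P(\rho)$. Let $\xi$ be uniformly distributed on $\{-1,1\}^d$, and put $y=\xi/(\sqrt2\,d)$. For $x\in\Omega$, the symmetric random variable $\langle x,\xi\rangle$ has second moment $\|x\|^2$ and fourth moment at most $3\|x\|^4$. By the Paley--Zygmund inequality, $\langle x,\xi\rangle\ge\|x\|/\sqrt2$ with probability at least $\frac12\cdot\frac14\cdot\frac13=\frac1{24}$. On this event,
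\[
\|x-y\|^2\le\|x\|^2-\frac{\|x\|}d+\frac1{2d}\le1-\frac1{2d}\le\lambda^2,
\]
where the second inequality uses convexity in $\|x\|\in[0,1]$. Thus, given any finite subset of $\Omega$, some ball of radius $\lambda$ contains at least a fraction $1/24$ of it. By scaling, such a ball holds at most $P(\rho)$ points at mutual distances exceeding $\lambda\rho$. This proves (a).

(b) We bound $P(\rho)$ for $0<\rho\le\sqrt2$ by a cap argument of Rankin type~\cite{Rankin}. Take points of $\Omega$ at mutual distances exceeding $\rho$, and lift them vertically to the upper half of the unit sphere $S^d\subset\R^{d+1}$. Distances do not decrease. Consider a cap, no larger than a hemisphere, whose base has radius $\rho/\sqrt2$. It lies within distance $\rho/\sqrt2$ of the center of its base. The vectors from this center to the lifted points in the cap therefore have pairwise negative inner products. Their components along the axis of the cap are nonnegative, so their projections onto the $d$-dimensional base also have pairwise negative inner products. Hence the cap contains at most $d+1$ lifted points.

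Let $\kappa_d$ be the volume of the unit ball of $\R^d$. The cap has area at least $\kappa_d(\rho/\sqrt2)^d$, the sphere has area $(d+1)\kappa_{d+1}$, and
\[
\frac{\kappa_{d+1}}{\kappa_d}=\int_{-\pi/2}^{\pi/2}\cos^{d+1}u\,du\le\int_\R e^{-(d+1)u^2/2}\,du=\sqrt{\frac{2\pi}{d+1}}.
\]
Averaging over all positions of the cap gives $P(\rho)\le\sqrt{2\pi}\,(d+1)^{3/2}(\sqrt2/\rho)^d$. For $t\le\sqrt2L$, apply~\eqref{eq:count} with $k=d$ and $\rho=dt/((d+1)L)$. Since $(1+1/d)^d\sqrt{2\pi}<7$, we obtain $N(t)\le n_d(\sqrt2L/t)^d$. Taking $t=\sqrt2L(n_d/n)^{1/d}$ proves~\eqref{eq:explicit}.
\end{proof}

For $t\le\sqrt2LR$, the bound~\eqref{eq:JTW} asks for $(1+8LR/t)^d$ steps. The number required by~\eqref{eq:explicit} is smaller by a factor of at least $(4\sqrt2)^d/n_d$.

When $d=1$, the minimum defining $\mu_d$ is attained at $k=1$, which gives $2L/n$ on $[0,1]$. The ordering of the line allows a better estimate.

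\begin{theorem}\label{thm:interval}
Let $\Omega\subset\R$ be compact and $K\in\KL$. For $n\ge1$, complete pivoting satisfies
\[
\|R_n\|_\infty\le\frac{3L\diam(\Omega)}{2n-1}.
\]
\end{theorem}
\begin{proof}
We may assume $R_n\ne0$ and scale $K$ and $L$ so that $p_{n+1}=\|R_n\|_\infty=1$. List the first $n+1$ pivots in increasing order as $x_0<\dots<x_n$. For $1\le j\le n+1$, put
\[
u_j(x)=\frac{R_{j-1}(x,z_j)}{\sqrt{p_j}},\qquad \mathcal E_j=\sum_{i=1}^n\bigl(u_j(x_i)-u_j(x_{i-1})\bigr)^2.
\]
The $u_j$ are the coordinates of $\phi$ along orthonormal vectors, so
\begin{equation}\label{eq:energy}
\sum_j\mathcal E_j\le\sum_{i=1}^n2\gamma(x_i,x_{i-1})\le2L\diam(\Omega).
\end{equation}

On each side of $z_j$, call the difference in list position between $z_j$ and the nearest earlier pivot the \emph{gap} on that side. The gap is $\infty$ if there is no such pivot. Denote the two gaps by $a\le b$, and put
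\[
T_j=\frac1a+\frac1b-\frac1{a+b}.
\]
Inserting $z_j$ increases by $T_j$ the sum of the reciprocal differences in position between neighboring chosen pivots. This sum starts at $0$ and ends at $n$, so $\sum_jT_j=n$.

The function $u_j$ equals $v=\sqrt{p_j}\ge1$ at $z_j$ and vanishes at earlier pivots. By Cauchy--Schwarz, $\mathcal E_j\ge v^2(1/a+1/b)\ge v^2T_j$. If $z_j\in\{x_0,x_n\}$, then $T_j\le1$, and so $\mathcal E_j\ge\frac43T_j-\frac13$. We claim that $\mathcal E_j\ge\frac43T_j$ for all other $j$.

The claim is clear if $v^2\ge4/3$, so assume $v^2<4/3$. A side with gap $1$ contributes at least $v^2$ to $\mathcal E_j$. On a side with gap at least $2$, the point $x$ adjacent to $z_j$ is a later pivot. With $y=u_j(x)$, we then have
\[
1\le R_j(x,x)=R_{j-1}(x,x)-y^2\le v^2-y^2.
\]
In particular $y^2<1/3$, and this side contributes at least $(v-y)^2\ge(v+|y|)^{-2}\ge1/3$. Moreover, the form $\frac25v^2-2vy+\frac{13}5y^2$ is nonnegative, so
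\[
(v-y)^2+y^2\ge\tfrac35(v^2-y^2)\ge\tfrac35,\qquad (v-y)^2+v^2\ge\tfrac85.
\]
The first inequality bounds the contribution of a side with gap exactly $2$. The second bounds $\mathcal E_j$ when $a=1<b$. Since $T_j$ is nonincreasing in both $a$ and $b$, the following table proves the claim:
\[
\begin{array}{c|ccccc}
&a=b=1&a=1<b&a=b=2&a=2<b&a\ge3\\\hline
\mathcal E_j\ge&2&8/5&6/5&14/15&2/3\\
\frac43T_j\le&2&14/9&1&38/45&2/3
\end{array}
\]
Summing over $j$ gives $\sum_j\mathcal E_j\ge(4n-2)/3$, and~\eqref{eq:energy} completes the proof.
\end{proof}

\section{Other pivoting strategies}\label{sec:other}

For a finite set $X$, let $K[X]$ be the kernel matrix on $X$. A set $Z_n$ has \emph{locally maximal volume} if $\det K[Z_n]$ is positive and cannot be increased by exchanging one pivot for another point of $\Omega$. This includes global maximizers of the determinant. In~\cite[Cor.~4.1]{JTW}, the bound~\eqref{eq:JTW} is extended to such pivots. Our bounds extend as well.

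\begin{corollary}\label{cor:maxvol}
For $K\in\KL$, the bounds~\eqref{eq:main} and~\eqref{eq:explicit} hold for pivots of locally maximal volume.
\end{corollary}
\begin{proof}
Assume $R_n\ne0$, and let $x$ maximize $R_n(x,x)$. Put $X=Z_n\cup\{x\}$ and $A=K[X]$, so that $\det A=\|R_n\|_\infty\det K[Z_n]>0$. By Cramer's rule and local maximality,
\begin{equation}\label{eq:cramer}
(A^{-1})_{yy}=\frac{\det K[X\setminus\{y\}]}{\det A}\le\frac1{\|R_n\|_\infty},\qquad y\in X.
\end{equation}
Now run complete pivoting on $X$. After $n$ steps one point $y$ remains, and its residual is $1/(A^{-1})_{yy}\ge\|R_n\|_\infty$. Both bounds apply to this run, and the packing distances of $X$ do not exceed those of $\Omega$.
\end{proof}

On an interval, we can find the exact asymptotic constant. The use of $\tr A^{-1}$ below follows~\cite{NU}, and the example rests on Kolmogorov's formula for the interpolation error of a stationary sequence.

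\begin{theorem}\label{thm:maxvol}
Let $\Omega=[0,1]$, $n\ge1$, and $K\in\KL$. Pivots of locally maximal volume satisfy
\[
\|R_n\|_\infty\le\frac{2(n+1)L}{\bigl(\cot\frac{\pi}{4(n+1)}-1\bigr)^2}=\bigl(1+\mathcal O(n^{-1})\bigr)\frac{\pi^2L}{8n}.
\]
Conversely, for each $0<\eta<1$ there is a kernel in $\KL$ for which both complete pivoting and global maximum volume pivoting, with suitable tie-breaking, give $\|R_n\|_\infty\ge(1-\eta)^2\pi^2L/(8n)$.
\end{theorem}
\begin{proof}
Take $X$ and $A$ as in the preceding proof. Let $G$ be the Laplacian of the path that visits $X$ in increasing order. Then $\tr(AG)$ is the sum of $2\gamma$ over the edges, so $\tr(AG)\le2L$. By Cauchy--Schwarz for the Frobenius inner product and~\eqref{eq:cramer},
\[
(\tr G^{1/2})^2\le\tr(A^{-1})\tr(AG)\le\frac{2(n+1)L}{\|R_n\|_\infty}.
\]
The eigenvalues of $G^{1/2}$ are $2\sin\frac{l\pi}{2(n+1)}$ for $0\le l\le n$. Their sum is $\cot\frac\pi{4(n+1)}-1$, which proves the upper bound.

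For the converse, let $f_M(\xi)=\min\{M,|2\sin(\xi/2)|^{-1}\}$ on $[-\pi,\pi]$, and let $\hat f_l=\frac1{2\pi}\int f_M(\xi)\cos(l\xi)\,d\xi$. As $M\to\infty$,
\[
\hat f_l-\hat f_{l+1}=\frac1\pi\int_0^\pi2\sin(\xi/2)f_M(\xi)\sin\bigl((l+\tfrac12)\xi\bigr)\,d\xi\longrightarrow\frac2{\pi(2l+1)},
\]
uniformly in $l\in\mathbb Z$. Choose vectors $v_0,\dots,v_n$ with $\langle v_i,v_j\rangle=\hat f_{i-j}$. Put $\alpha=(1-\eta)\pi L/(2n)$, and let $\phi$ be the piecewise linear map with $\phi(i/n)=\sqrt\alpha\,v_i$. For the associated kernel, each $K(x,\cdot)$ has Lipschitz constant at most $n\alpha\sup_l|\hat f_l-\hat f_{l+1}|$. Hence $K\in\KL$ for large $M$.

The residual diagonal is a convex function of $\phi(x)$, and a Gram determinant is a convex function of each of its vectors. Both strategies may therefore choose all their pivots among the nodes $i/n$. Some node $j/n$ is left out. For real coefficients $\beta_l$ with $\beta_j=1$, the polynomial $B(\xi)=\sum_l\beta_le^{\mathrm il\xi}$ satisfies $\frac1{2\pi}\int|B|\ge1$. By Cauchy--Schwarz,
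\[
\Bigl\|\sum_l\beta_lv_l\Bigr\|^2=\frac1{2\pi}\int_{-\pi}^\pi|B|^2f_M\ge\Bigl(\frac1{2\pi}\int_{-\pi}^\pi\frac1{f_M}\Bigr)^{-1}\longrightarrow\frac\pi4.
\]
Thus $R_n(j/n,j/n)\ge(1-\eta)\alpha\pi/4$ for large $M$, as required.
\end{proof}

By~\eqref{eq:nearest}, the pivots $(i-\frac12)/n$, $1\le i\le n$, give $\|R_n\|_\infty\le L/n$ on $[0,1]$. Theorem~\ref{thm:lower} then shows that $E_n^{\rm opt}=L/n$. Complete pivoting is therefore strictly worse than the best pivots when $d=1$, and the factor $\mu_d$ in Theorem~\ref{thm:asymptotic} cannot be dropped in general.

\section{Error bounds for the Cholesky algorithm on kernels with extra or uneven smoothness}\label{sec:smooth}

In this section, $K$ is a continuous SPSD kernel and $\Omega$ is compact and convex. We scale $\Omega$ to have diameter $1$, and assume that it contains a closed ball with center $o$ and diameter $w>0$. For an integer $r\ge1$, let $D_h^r$ be the $r$th forward difference with step $h\in\R^d$. Then
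\begin{equation}\label{eq:difference}
\|D_h^r\phi(y)\|^2=\sum_{i,j=0}^r(-1)^{i+j}\binom ri\binom rjK(y+ih,y+jh).
\end{equation}
With $B(x,\tau)$ denoting an open ball, we define the local modulus of smoothness
\[
\omega_r(x,\tau)=\sup\bigl\{\|D_h^r\phi(y)\|^2:\ y,\,y+rh\in\Omega\cap B(x,\tau)\bigr\}.
\]
It is lower semicontinuous in $x$ and nondecreasing in $\tau$, so the functions integrated below are measurable. We also put $\rho_*=w/(r2^{r+2})$ and $A=1+1/\rho_*$.

As observed in~\cite[Sec.~5]{JTW}, the residual may grow quadratically away from a pivot however smooth $K$ is. We avoid this obstruction by estimating the residual only at its maximum. There, a small multiple of $\|R_n\|_\infty^{1/2}$ can be absorbed into the left side. This is a form of the argument behind the Marchaud and Landau--Kolmogorov inequalities~\cite[Ch.~2]{DL}.

\begin{lemma}\label{lem:local}
Under complete pivoting, let $j\ge2$, $p_j>0$, and $\rho_j=\min_{i<j}\|z_j-z_i\|$. If $\rho_j\le\rho_*$, then
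\[
p_j\le C_r\,\omega_r(z_j,A\rho_j),
\]
where $C_r$ depends only on $r$.
\end{lemma}
\begin{proof}
Put $M=2^{r+2}$ and $Q(\zeta)=\sum_{l=1}^{r-1}\binom{1/M}l(\zeta^M-1)^l$. Expanding $\zeta=(1+(\zeta^M-1))^{1/M}$ near $\zeta=1$ shows that
\begin{equation}\label{eq:poly}
\zeta-1=Q(\zeta)+S(\zeta)(\zeta-1)^r
\end{equation}
for a polynomial $S$ of degree at most $rM-r$. Write $|\cdot|_1$ for the sum of the absolute values of the coefficients. Since $|\binom{1/M}l|\le1/M$ for $l\ge1$, we have $|Q|_1\le2^r/M=1/4$.

Let $f=\phi_{j-1}$ and $\sigma=\sqrt{p_j}=\max_x\|f(x)\|$. Replace $\zeta$ in~\eqref{eq:poly} by translation by $h$. Since $\|D_h^rf\|\le\|D_h^r\phi\|$ pointwise, we obtain
\begin{equation}\label{eq:marchaud}
\|f(x+h)-f(x)\|\le\frac\sigma4+|S|_1\max_{0\le l\le rM-r}\|D_h^r\phi(x+lh)\|
\end{equation}
whenever $x$ and $x+rMh$ belong to $\Omega$.

Let $z_i$ be an earlier pivot at distance $\rho_j$ from $z_j$. The chord of $\Omega$ through these points may be too short for~\eqref{eq:marchaud}, so we connect them through a third point. Put $e=(z_j-z_i)/\rho_j$, $\lambda=\rho_j/(w+\rho_j)$, and
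\[
h=\lambda\bigl(o+\tfrac w2e-z_i\bigr),\qquad h'=\lambda\bigl(o-\tfrac w2e-z_j\bigr).
\]
Then $z_i+h=z_j+h'$. Moreover, $rM\lambda<\rho_j/\rho_*\le1$. The segments from $z_i$ to $z_i+rMh$ and from $z_j$ to $z_j+rMh'$ therefore lie in $\Omega\cap B(z_j,A\rho_j)$. We have $f(z_i)=0$ and $\|f(z_j)\|=\sigma$, so two applications of~\eqref{eq:marchaud} give
\[
\sigma\le\frac\sigma2+2|S|_1\,\omega_r(z_j,A\rho_j)^{1/2}.
\]
The lemma follows with $C_r=16|S|_1^2$.
\end{proof}

For $s>0$, we define two pointwise smoothness constants and an average:
\[
g(x)=\sup_{\tau>0}\frac{\omega_r(x,\tau)}{\tau^s},\qquad
g_0(x)=\limsup_{\tau\to0}\frac{\omega_r(x,\tau)}{\tau^s},\qquad
[g]=\Bigl(\frac1{\vol\Omega}\int_\Omega g^{d/s}\Bigr)^{s/d}.
\]

\begin{theorem}\label{thm:smooth}
There is a constant $C$, depending only on $r$, $s$, and $w$, such that complete pivoting satisfies the following.
\begin{enumerate}[label=(\alph*)]
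\item If $g$ is bounded and $q_{Z_{n+1}}\le\rho_*$, then $\|R_n\|_\infty\le C(\sup_\Omega g)\,q_{Z_{n+1}}^s$.
\item If $n\ge2P(\rho_*)$, then $\|R_n\|_\infty\le C[g]\,n^{-s/d}$.
\item If $[g]<\infty$, then $\limsup_{n\to\infty}n^{s/d}\|R_n\|_\infty\le C[g_0]$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $C=C_r(16(A+1))^s$. For (a), assume $R_n\ne0$ and choose $j\le n+1$ with $\rho_j=q_{Z_{n+1}}$. Then $\|R_n\|_\infty\le p_j$, and Lemma~\ref{lem:local} applies.

For (b), we count the pivots with $p_j>t$. Those with $j=1$ or $\rho_j>\rho_*$ number at most $P(\rho_*)$. For $l\ge0$, put $\tau_l=2^{-l}\rho_*$, and consider those with $\tau_l/2<\rho_j\le\tau_l$. Their mutual distances exceed $\tau_l/2$. The sets $z_j+\frac{\tau_l}4(\Omega-z_j)$ are therefore disjoint subsets of $\Omega$, each of volume $(\tau_l/4)^d\vol\Omega$. By Lemma~\ref{lem:local}, every point $x$ of these sets satisfies
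\begin{equation}\label{eq:active}
C_r\,\omega_r\bigl(x,(A+1)\tau_l\bigr)>t.
\end{equation}
Let $F_t(x)$ be the sum of $\tau_l^{-d}$ over all $l\ge0$ for which~\eqref{eq:active} holds. Comparing volumes for each $l$ and summing gives
\begin{equation}\label{eq:integral}
N(t)\le P(\rho_*)+\frac{4^d}{\vol\Omega}\int_\Omega F_t(x)\,dx.
\end{equation}
Condition~\eqref{eq:active} implies $\tau_l^{-d}<(A+1)^d(C_rg(x)/t)^{d/s}$. Summing a geometric series, we get
\begin{equation}\label{eq:dominated}
t^{d/s}F_t(x)\le2(A+1)^d\bigl(C_rg(x)\bigr)^{d/s}.
\end{equation}
Hence $N(t)\le P(\rho_*)+\frac12(C[g]/t)^{d/s}$. This is at most $n$ whenever $n\ge2P(\rho_*)$ and $t>C[g]n^{-s/d}$, which proves (b).

For (c), any fixed finite set of indices $l$ contributes $o(1)$ to $t^{d/s}F_t(x)$ as $t\to0$. The upper limit of $t^{d/s}F_t(x)$ thus obeys~\eqref{eq:dominated} with $g_0$ in place of $g$. Since~\eqref{eq:dominated} supplies an integrable majorant, Fatou's lemma and~\eqref{eq:integral} give $\limsup_{t\to0}t^{d/s}N(t)\le(C[g_0])^{d/s}$. For any $b>C[g_0]$, it follows that $N(bn^{-s/d})\le n$ for all large $n$.
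\end{proof}

For a ball we have $w=1$, so $C$ does not depend on the dimension. For uniformly smooth kernels, the exponent in (b) is already known from~\cite{SH,SWH,KS}. For kernels whose native space is a Sobolev space, the separation of the pivots is studied in~\cite{WSH}; part (a) makes no such assumption. The integrability exponent $d/s$ plays the same role here as the critical exponent in adaptive piecewise polynomial approximation~\cite{BS}.

\begin{corollary}\label{cor:smooth}
Complete pivoting satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $K\in C^{m,\alpha}(\Omega\times\Omega)$ with $m\ge0$ and $0<\alpha\le1$, then $\|R_n\|_\infty=\mathcal O(q_{Z_{n+1}}^{m+\alpha})$.
\item If $\gamma(x,y)\le\Lambda(x)\|x-y\|$ for almost all $x$ and all $y$, with $\Lambda\in L^d(\Omega)$, then $\|R_n\|_\infty=\mathcal O(n^{-1/d})$.
\item If $\gamma(x,y)\le L\|x-y\|^2$, and in particular if $K\in C^{1,1}(\Omega\times\Omega)$, then $\|R_n\|_\infty=o(n^{-2/d})$.
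\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $s=m+\alpha$ and $2r>m$. The right side of~\eqref{eq:difference} vanishes for polynomials of total degree less than $2r$, since each monomial has degree less than $r$ in one of the two arguments. Subtracting the Taylor polynomial of $K$ of degree $m$ at $(y,y)$ shows that $\|D_h^r\phi(y)\|^2=\mathcal O(\|h\|^s)$, uniformly in $y$. Thus $g$ is bounded. Theorem~\ref{thm:smooth}(a) applies as soon as $n\ge P(\rho_*)$.

(b) Take $r=s=1$. The triangle inequality through $\phi(x)$ gives $g\le8\Lambda$ almost everywhere.

(c) The proof of (a) with $r=1$ shows that $C^{1,1}$ kernels satisfy the hypothesis. Now take $r=s=2$. Since $\phi$ is Lipschitz, $g$ is bounded. A Lipschitz map from an open subset of $\R^d$ into a Hilbert space is differentiable almost everywhere~\cite[Ch.~6]{BL}. At a point $x$ of differentiability, $\phi$ differs from an affine map by $o(\tau)$ on $B(x,\tau)$, so $\omega_2(x,\tau)=o(\tau^2)$. Hence $[g_0]=0$, and Theorem~\ref{thm:smooth}(c) applies.
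\end{proof}

For example, $K(x,y)=\min\{x,y\}^\beta$ on $[0,1]$, with $0<\beta<1$, satisfies (b) with $\Lambda(x)=x^{\beta-1}/2$. Its H\"older exponent alone would give only $\mathcal O(n^{-\beta})$. Finally, we show that the integrability condition and the little-$o$ estimate are optimal.

\begin{proposition}\label{prop:slow}
Let $(\varepsilon_n)_{n\ge0}$ be a positive sequence decreasing to zero. There are continuous SPSD kernels with the following properties for every choice of pivots.
\begin{enumerate}[label=(\alph*)]
\item Given $s\le2r$, a kernel with $g\in L^p(\Omega)$ for all $0<p<d/s$ and $\|R_n\|_\infty\ge\varepsilon_n$ for all $n$.
\item A $C^2$ kernel with $\|R_n\|_\infty\ge\varepsilon_nn^{-2/d}$ for infinitely many $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $b\ge0$ be smooth, with maximum $1$ and support in $\{w/4<\|x\|<w/2\}$. Let $\phi$ have the coordinates $\sqrt{\varepsilon_l}\,b(2^l(x-o))$, $l\ge0$, which have disjoint supports. This map is bounded and continuous, and its $r$th derivatives are $\mathcal O(\|x-o\|^{-r})$. Thus $\omega_r(x,\tau)=\mathcal O(\min\{1,(\tau/\|x-o\|)^{2r}\})$, and $g(x)=\mathcal O(\|x-o\|^{-s})$. Any $n$ pivots miss one of the first $n+1$ supports, so~\eqref{eq:missed} gives $\|R_n\|_\infty\ge\varepsilon_n$.

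(b) Let $b_{n,0},\dots,b_{n,n}$ be rescaled copies of a fixed smooth bump of height $1$, supported in disjoint balls in $\Omega$ of radius proportional to $n^{-1/d}$. The kernels $K^{(n)}(x,y)=n^{-2/d}\sum_ib_{n,i}(x)b_{n,i}(y)$ are uniformly bounded in $C^2$. Choose $n_1<n_2<\cdots$ with $\sum_l\varepsilon_{n_l}<\infty$. Then $K=\sum_l\varepsilon_{n_l}K^{(n_l)}$ is $C^2$, and~\eqref{eq:missed} gives the lower bound at each $n_l$.
\end{proof}

\section{Consequences of our convergence bounds}\label{sec:consequences}

\subsection{The P-greedy algorithm and reduced bases}
The diagonal of $R_n$ is the squared power function of kernel interpolation at $Z_n$ (see, e.g.,~\cite[Thm.~6.1]{JTW}). All our bounds are therefore bounds for P-greedy interpolation. We may also apply Theorem~\ref{thm:main} to the kernel $\langle x,y\rangle$ on a compact subset $F$ of a real Hilbert space. Complete pivoting is then the greedy reduced basis algorithm of~\cite{Binev}, whose error is $\sigma_n(F)=\|R_n\|_\infty^{1/2}$. Since $\gamma(x,y)=\|x-y\|^2/2$, we obtain
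\[
\sigma_{km}(F)\le\sqrt{\frac{k+1}{2k}}\;\delta_{m+1}(F).
\]
The feature vectors in Proposition~\ref{prop:simplex} show that this constant is optimal for all $k$ and $m$.

\subsection{Matrix counterparts}
Let $A$ be an $m\times m$ SPSD matrix, and put $G_A=\max_{i\ne j}|A_{ii}-A_{ij}|/|i-j|$. Let $A_n$ be the approximation after $n$ steps of complete pivoting. Theorem~\ref{thm:interval} with $\Omega=\{1,\dots,m\}$ gives
\[
\|A-A_n\|_{\max}\le\frac{3(m-1)G_A}{2n-1}.
\]
This is smaller than the bound $4(m-1)G_A/(n-1)$ of~\cite[Cor.~6.1]{JTW} by a factor of more than $8/3$.

\subsection{Gaussian process regression}
For noise-free observations of a Gaussian process with covariance $K$, the posterior variance at $x$ is $R_n(x,x)$. On a ball of radius $R$, our results locate the variance level at which the worst-case cost over $\KL$ becomes exponential in $d$.

Points of the ball at mutual distances exceeding $\sqrt2R$ have pairwise negative inner products about its center, so $P(\sqrt2R)\le d+1$. By~\eqref{eq:count}, sampling at the point of largest variance reaches the level $(1+\varepsilon)\sqrt2LR$ within $\lceil1/\varepsilon\rceil(d+1)$ observations.

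Conversely, for $0<\varepsilon<1$, a cap $\{y:\langle x,y\rangle\ge\varepsilon\}$ of the unit sphere has normalized measure at most $e^{-\varepsilon^2d/2}$~\cite[Lem.~2.2]{Ball}. The caps centered at a maximal set of unit vectors with mutual distances exceeding $(1-\varepsilon)\sqrt2$ cover the sphere. Hence $P((1-\varepsilon)\sqrt2R)\ge e^{\varepsilon^2d/2}$. By Theorem~\ref{thm:ball}(a), every design needs at least this many observations, in the worst case, to reach the level $(1-\varepsilon)\sqrt2LR$.

\section{Conclusion}\label{sec:conclusion}

For kernels that are Lipschitz along the diagonal, complete pivoting satisfies the sharp inequality
\[
\|R_{km}\|_\infty\le(1+1/k)L\delta_{m+1},
\]
and no choice of $n$ pivots can guarantee less than $L\delta_{n+1}$. The worst-case constant is thus the sphere packing constant, up to a factor that tends to one with the dimension. On convex domains, the separation distance controls the residual at every order of smoothness, and the algorithm adapts to smoothness that varies from point to point.

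We have not found the exact constant for complete pivoting in any fixed dimension. On $[0,1]$, it lies between $\pi^2/8$ and $3/2$. We also do not know whether the factor $d$ in Theorem~\ref{thm:ball}(a) is necessary.

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge Univ. Press, 1997, pp.~1--58.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol.~1}, Amer. Math. Soc., 2000.

\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011), pp.~1457--1472.

\bibitem{BS} M.~Sh. Birman and M.~Z. Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}, Math. USSR-Sb., 2 (1967), pp.~295--317.

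\bibitem{BHS} S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff, \emph{Asymptotics of best-packing on rectifiable sets}, Proc. Amer. Math. Soc., 135 (2007), pp.~2369--2380.

\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko, and M.~Viazovska, \emph{The sphere packing problem in dimension 24}, Ann. of Math., 185 (2017), pp.~1017--1033.

\bibitem{DSW} S.~De~Marchi, R.~Schaback, and H.~Wendland, \emph{Near-optimal data-independent point locations for radial basis function interpolation}, Adv. Comput. Math., 23 (2005), pp.~317--330.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp.~455--466.

\bibitem{EMM} Y.~Engel, S.~Mannor, and R.~Meir, \emph{The kernel recursive least-squares algorithm}, IEEE Trans. Signal Process., 52 (2004), pp.~2275--2285.

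\bibitem{Gilles} M.~A. Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863, 2026.

\bibitem{Hales} T.~C. Hales, \emph{A proof of the Kepler conjecture}, Ann. of Math., 162 (2005), pp.~1065--1185.

\bibitem{JTW} S.~Jeong, A.~Townsend, and C.~Wang, \emph{Convergence of pivoted Cholesky for Lipschitz kernels}, arXiv:2509.13582, 2025.

\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein, \emph{Bounds for packings on a sphere and in space}, Probl. Inf. Transm., 14 (1978), pp.~1--17.

\bibitem{KS} T.~Karvonen and G.~Santin, \emph{Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature}, arXiv:2612.30488, 2026.

\bibitem{LiSiegel} Y.~Li and J.~W. Siegel, \emph{Entropy-based convergence rates of greedy algorithms}, Math. Models Methods Appl. Sci., 34 (2024), pp.~779--802.

\bibitem{NPU} S.~Neumayer, K.~Pozharska, and T.~Ullrich, \emph{Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm}, arXiv:2609.01578, 2026.

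\bibitem{NU} S.~Neumayer and T.~Ullrich, \emph{A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling}, arXiv:2609.15556, 2026.

\bibitem{Rankin} R.~A. Rankin, \emph{The closest packing of spherical caps in $n$ dimensions}, Proc. Glasgow Math. Assoc., 2 (1955), pp.~139--144.

\bibitem{SH} G.~Santin and B.~Haasdonk, \emph{Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation}, Dolomites Res. Notes Approx., 10 (2017), pp.~68--78.

\bibitem{SWH} G.~Santin, T.~Wenzel, and B.~Haasdonk, \emph{On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces}, SIAM J. Numer. Anal., 62 (2024).

\bibitem{Viazovska} M.~Viazovska, \emph{The sphere packing problem in dimension 8}, Ann. of Math., 185 (2017), pp.~991--1015.

\bibitem{WSH} T.~Wenzel, G.~Santin, and B.~Haasdonk, \emph{A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution}, J. Approx. Theory, 262 (2021), 105508.

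\end{thebibliography}

\end{document}
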